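# Smooth Bandit Optimization: When Regret Is Harder than Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** On Hölder classes, the minimax cumulative regret is $T$ times the minimax simple regret, up to logarithms, and both follow the sup-norm regression rate. We show that this is not a general property of smoothness classes, and we determine what replaces it. First, we study $\alpha$-Hölder functions of $d$ variables whose Fourier spectrum lies in a known set of dimension $D\le d$. Their simple regret is always $\tilde\Theta(T^{-\alpha/(D+2\alpha)})$. We find the exact worst-case exponent of the cumulative regret for all $(\alpha,D,d)$. It exceeds the regression prediction precisely when $\alpha>2$ and $D<d$. Second, for every convex symmetric class with some Hölder regularity, the regret is at most the square root of the sample complexity of finding a $T^{-1/2}$-optimal point, up to logarithms. Simple regret $T^{-a}$, with $0<a<1/2$, and cumulative regret $T^b$ occur together on such a class if and only if $1-a\le b\le\min\{\frac1{1+a},\frac1{4a}\}$.

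## 1 Introduction

A learner makes $T$ noisy queries to an unknown reward function from a known class $\mathcal F$. Simple regret scores only its final recommendation, while cumulative regret scores every query. Write $\mathcal S_T$ and $\mathcal R_T$ for the two minimax values. Recommending a random past query shows that $\mathcal R_T\ge T\mathcal S_T$.

Liu, Wang and Singh (2021) proved that this inequality is tight on Hölder balls of every order:
$$\mathcal R_T=\tilde\Theta(T\mathcal S_T).\tag{1}$$
Here $\mathcal S_T$ follows the regression rate of Stone (1982). They observed that higher smoothness calls for finer control of the queries, and they obtained it by running a polynomial bandit in each small bin. If (1) held for every notion of smoothness, bandit rates could be read off from regression theory.

We test (1) on Hölder functions that obey linear constraints, such as additivity or a differential equation. A closed translation-invariant linear constraint on periodic functions confines the spectrum to a set $\Lambda\subset\mathbb Z^d$. If $\Lambda$ has about $R^D$ points of norm at most $R$, the regression rate is that of dimension $D$. We show that the regret can be polynomially larger than this predicts. We then ask how large the gap can be on an arbitrary convex symmetric class.

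### 1.1 Related Works

**Continuum-armed Bandits.** For Hölder balls, (1) follows from the upper bounds of Kleinberg (2005), Auer et al. (2007) and Liu et al. (2021), and the lower bound of Wang et al. (2018). Paquier et al. (2026) give the exact logarithmic factor when recommendations may differ from queries. The same relation holds for Besov balls by embedding (Singh, 2021), for additive models (Cai and Pu, 2022), and for Matérn kernels (Scarlett et al., 2017; Salgia et al., 2021). Ma and Scarlett (2026) give lower bounds for more general kernels.

**Misspecified Linear Bandits.** Near-orthogonal features can amplify an approximation error by the square root of the dimension (Du et al., 2020; Lattimore et al., 2020). Maran and Szepesvári (2026) reduce this factor for many kernels, using spectral structure and localization. Our lower bound also uses near-orthogonality. The added difficulty is to produce the amplification at all horizons, in one class, without slowing down regression.

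**Simple and Cumulative Regret.** The two criteria conflict on individual instances (Bubeck et al., 2011) and have different minimax rates for strongly convex quadratics (Shamir, 2013). Costly but informative actions drive the $T^{2/3}$ bound for sparse linear bandits (Hao et al., 2020). Neither of the last two classes is both convex and symmetric. Decision-estimation coefficients describe each criterion by its own variational problem (Foster et al., 2023; Chen et al., 2024). Our question is which pairs of values these problems can have.

### 1.2 Our Contributions

1. For Hölder functions with a spectrum of dimension $D$, the worst-case regret exponent is $\frac{D^*+\alpha}{D^*+2\alpha}$, where
$$D^*=\min\Big\{D+\gamma,\ \frac{D+\gamma d}{1+\gamma},\ \frac{2\alpha D}{(2\alpha-D)_+}\Big\},\qquad \gamma=(\alpha-2)_+\min\Big\{1,\frac D2\Big\}.\tag{2}$$
A fraction with denominator zero is $+\infty$. The case $D=d$ recovers the exponent of Liu et al. (2021), and $D^*>D$ exactly when $\alpha>2$ and $D<d$.

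2. For convex symmetric classes, we give a reduction from simple to cumulative regret that improves on explore-then-commit. We prove that the better of the two reductions is optimal, and identify all attainable pairs of exponents.

Section 2 states the model. Section 3 gives the algorithm and matching bounds for Hölder functions, and Section 4 treats general classes. The proofs are in the appendix.

## 2 Problem Formulation

Let $\Delta(x)=\max f-f(x)$. A strategy queries $x_1,\dots,x_T$ and may then output $\hat x$. Define
$$\mathcal R_T(\mathcal F)=\inf\sup_{f\in\mathcal F}\mathbb E\sum_{t\le T}\Delta(x_t),\qquad \mathcal S_T(\mathcal F)=\inf\sup_{f\in\mathcal F}\mathbb E\,\Delta(\hat x).$$
The infima range over randomized strategies that know $T$ and $\mathcal F$.

**Assumptions.**

- **G1.** $\mathcal F$ is a *ball*: a nonempty convex set of functions $[0,1]^d\to[-1,1]$ with $\mathcal F=-\mathcal F$, whose members share a Hölder modulus of continuity with some positive exponent.
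- **G2.** A query $x_t$ returns $f(x_t)$ plus independent $N(0,1)$ noise.

Constants $c,C$ may depend on the class but not on $T$, and tildes hide powers of $\log T$. By G1 there is a regular grid $\mathcal G$ of at most $T^C$ points such that rounding to $\mathcal G$ changes every $f\in\mathcal F$ by at most $1/T$.

**Definition 1.** A set $\Lambda=-\Lambda\subset\mathbb Z^d$ containing $0$ has *dimension* $D\in(0,d]$ if $n(R):=|\Lambda\cap[-R,R]^d|\asymp R^D$ for $R\ge1$. Fix $\alpha,L>0$ and let $l=\lceil\alpha\rceil-1$. The class $\Sigma_\Lambda=\Sigma_\Lambda(\alpha,L)$ consists of the $1$-periodic $C^l$ functions $f:\mathbb R^d\to[-1,1]$ whose Fourier coefficients vanish outside $\Lambda$ and which satisfy
$$|\partial^sf(x)-\partial^sf(x')|\le L\|x-x'\|_\infty^{\alpha-l}\qquad(|s|=l).$$

Every dimension occurs: take the $d$-fold product of $\{\pm\lfloor k^{d/D}\rfloor:k\ge0\}$.

We use three standard facts.

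- The Taylor polynomial of degree $l$ has error at most $C\|u\|^\alpha$ at displacement $u$.
- Derivatives of orders $1,\dots,l$ have mean zero and hence are uniformly bounded. So $\Sigma_\Lambda$ is a ball.
- By Bernstein's derivative inequality, a real trigonometric polynomial $P\ne0$ with spectrum in $\Lambda\cap[-R,R]^d$, $R\ge1$, satisfies
$$cR^{-\alpha}P/\|P\|_\infty\in\Sigma_\Lambda.\tag{3}$$

The simple regret rate depends on $\Lambda$ only through its dimension.

**Proposition 1.** For every $\Lambda$ of dimension $D$, $\mathcal S_T(\Sigma_\Lambda)=\tilde\Theta(T^{-\alpha/(D+2\alpha)})$. Uniform sampling estimates $f$ to this accuracy on all of $\mathcal G$, with probability at least $1-1/T$.

## 3 Meta-algorithm and Analysis

### 3.1 Algorithm Overview

The algorithm eliminates grid points in phases, as in Lattimore et al. (2020). It splits the surviving points into bins, as in Liu et al. (2021). In each bin it samples independently from an optimal design, as in Camilleri et al. (2021). Different bins may measure the function in different ways.

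**Definition 2.** A *probe* on a bin $B\subset\mathcal G$ consists of features $\phi:B\to\mathbb R^n$ and a randomized rule. Given $x\in B$, the rule chooses a query $x'$ and a weight bounded by a constant. It returns the weighted observation $Y$. The probe is *$\varepsilon$-valid with price $p\ge0$* if, for some $\theta$ and all $x\in B$,
$$|f(x)-\langle\theta,\phi(x)\rangle|\le\frac\varepsilon4,\qquad |\mathbb E[Y|x]-\langle\theta,\phi(x)\rangle|\le\frac{\varepsilon}{4\sqrt n},\qquad f(x)-\mathbb E[f(x')|x]\le p.$$
Its *load* is $n(1+p/\varepsilon)$. A *direct* probe uses $x'=x$ and weight one, and has price zero.

By Kiefer and Wolfowitz (1960), there is a distribution $\pi$ on $B$ such that $V=\mathbb E_\pi\phi\phi^\top$ has range $\operatorname{span}\phi(B)$ and $\phi(z)^\top V^+\phi(z)\le n$ for all $z\in B$.

> **Algorithm 1.** Start with $A_1=\mathcal G$. For $j=1,\dots,J$, set $\varepsilon_j=2^{-j}$ and do the following.
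>
> 1. Partition $A_j$ into bins and assign a probe to each.
> 2. In each bin, probe $m=\lceil C_0n\varepsilon_j^{-2}\log T\rceil$ independent points $X_i\sim\pi$. For $z$ in the bin, set $\hat f(z)=m^{-1}\sum_i\phi(z)^\top V^+\phi(X_i)Y_i$.
> 3. Keep $A_{j+1}=\{z\in A_j:\hat f(z)\ge\max_{A_j}\hat f-2\varepsilon_j\}$.
>
> Afterwards, play any point of $A_{J+1}$. Stop whenever $T$ queries have been made.

**Lemma 1.** Let $2^J\le T$ and let $C_0$ be a large constant. Suppose that, whenever $\Delta\le9\varepsilon_j$ on $A_j$, the probes of phase $j$ are $\varepsilon_j$-valid with total load at most $W_j$. Then the expected regret is at most
$$C\log T\sum_{j\le J}2^jW_j+CT2^{-J}.$$

### 3.2 Three Probes

Fix a real even Schwartz function $\kappa$ whose Fourier transform takes values in $[0,1]$, equals one near zero, and vanishes outside $[-1,1]^d$. Put $\kappa_R(u)=R^d\kappa(Ru)$. The *Fourier features at resolution $R$* are the $n(R)$ real basis functions with frequencies in $\Lambda\cap[-R,R]^d$.

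The *signed probe* uses these features. It draws $U$ with density $|\kappa|/\|\kappa\|_1$, queries $x+U/R$ modulo one, and uses the weight $\|\kappa\|_1\operatorname{sign}\kappa(U)$. Randomized higher-order kernels go back to Polyak and Tsybakov (1990). Here their purpose is to make the linear model exact.

**Lemma 2.** Let $f\in\Sigma_\Lambda$ and $0<\varepsilon\le1$.

(a) In a cube of side at most $c\varepsilon^{1/\alpha}$, the direct probe with monomials of degree at most $l$ is $\varepsilon$-valid.

(b) If $D<2\alpha$, the direct probe with Fourier features is $\varepsilon$-valid for $R\ge C\varepsilon^{-2/(2\alpha-D)}$.

(c) The signed probe is $\varepsilon$-valid for $R\ge C\varepsilon^{-1/\alpha}$. Its price is at most
$$CR^{-\alpha}+C\max_{x\in B}\sum_{2\le|s|\le l}|\partial^sf(x)|R^{-|s|}.$$

### 3.3 Regret Analysis

Let $b^*=(D^*+\alpha)/(D^*+2\alpha)$, with $D^*$ from (2).

**Theorem 1.** For every $\alpha>0$ and every $\Lambda\subset\mathbb Z^d$ of dimension $D$,
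$$\mathcal R_T(\Sigma_\Lambda)\le T^{b^*+o(1)}.$$
If the first or third term attains the minimum in (2), the bound is $CT^{b^*}\log T$.

The first term of (2) comes from the signed probe and the third from the direct Fourier probe. The middle term combines two kinds of bins. Where near-optimal points are crowded, $f$ is flat and signed probes are cheap. The remaining points fit into few polynomial bins.

### 3.4 A Matching Lower Bound

**Theorem 2.** For every $\alpha>0$, $d\ge1$ and $0<D\le d$, there is a single set $\Lambda\subset\mathbb Z^d$ of dimension $D$ such that
$$\mathcal R_T(\Sigma_\Lambda)\ge T^{b^*}/(\log T)^C\quad\text{for all large }T.$$

The hard function has a ridge of near-maximizers with a narrow peak hidden on it. The peak needs more frequencies than $\Lambda$ can contain at its resolution. We write it as a telescoping sum of random sparse approximations.

Each correction in this sum is small, so smoothness allows us to move it to a higher frequency, where $\Lambda$ has room. We do so by multiplying it by a cosine that equals one on the ridge. On the ridge, the sum telescopes and the peak is hard to find. Off the ridge, the cancellation fails and reveals the peak, but those queries incur regret.

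### 3.5 Discussion

For $\alpha\le2$, relation (1) holds for every $\Lambda$. Perturbing a query by $1/R$ then costs no more than the approximation error $R^{-\alpha}$. For $\alpha>2$, signed weights still reduce the error to $R^{-\alpha}$. However, regret is paid with positive weights, and the cost can remain of order $R^{-2}$.

For example, take $\alpha=3$, $D=2$ and $d=4$. The simple regret is $\tilde\Theta(T^{-3/8})$, so (1) predicts $T^{5/8}$. The worst-case regret is $\tilde\Theta(T^{2/3})$.

## 4 Generalization to Arbitrary Balls

### 4.1 A Square-root Law

The next result uses only G1 and G2.

**Theorem 3.** Let $\mathcal F$ be a ball and let $N\ge T\ge2$. If $\mathcal S_N(\mathcal F)\le T^{-1/2}$, then
$$\mathcal R_T(\mathcal F)\le C\sqrt N\,(\log T)^{3/2}.$$

The proof runs a pure-exploration strategy on the zero function. From its queries we extract a linear model of dimension $\tilde O(N/T)$ with uniform error $O(T^{-1/2})$, and we pass this model to Algorithm 1.

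The first step is a noisy version of the link between optimization and uniform approximation on symmetric convex classes (Novak, 1988). Later steps use the duality behind linear estimators (Donoho, 1994) and random subspaces in the spirit of Kashin (1977).

### 4.2 Comparison with Explore-then-commit

Exploring for $N$ rounds and then committing gives $\mathcal R_T\le2N+T\mathcal S_N$. If $\mathcal S_T=\tilde O(T^{-a})$ with $a\le1/2$, this yields the exponent $1/(1+a)$. Theorem 3 yields $1/(4a)$, which is better for $a>1/3$. At $a=1/2$ it gives $\sqrt T$ in place of $T^{2/3}$. No further restriction on the exponents exists.

**Theorem 4.** Let $0<a<1/2$. There is a ball, in some dimension $d$, with $\mathcal S_T=\tilde\Theta(T^{-a})$ and $\mathcal R_T=\tilde\Theta(T^b)$ if and only if
$$1-a\ \le\ b\ \le\ \min\Big\{\frac1{1+a},\frac1{4a}\Big\}.$$
Every such pair with $b<1/(1+a)$ is attained by a class $\Sigma_\Lambda$.

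## 5 Conclusion

The regression rate of a smoothness class confines its regret exponent to an interval, and every point of that interval occurs. For Hölder functions with a prescribed spectrum, a gap can appear exactly when the smoothness exceeds two and the spectrum has less than full dimension.

Our hard spectra are constructed at random. We do not know whether a gap occurs for solutions of a fixed differential equation, or for classes of dominating mixed smoothness. It also remains open whether the factor $T^{o(1)}$ in the middle regime of Theorem 1 can be made polylogarithmic.

## Appendix A. Auxiliary Proofs

### A.1 Proof of Lemma 1

We first record a concentration bound. Let $(X,Y)$ be a nominal point and its weighted observation. Suppose $|a(X)|\le n$ and $\mathbb Ea(X)^2\le n$. Since $\mathbb E[|Y|^k\mid X]\le k!\,C^k$, we have $\mathbb E|a(X)Y|^k\le k!\,C^kn^{k-1}$ for $k\ge2$. By Bernstein's inequality, with probability at least $1-2e^{-u}$, the average of $m$ independent copies of $a(X)Y$ differs from its mean by at most
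$$C\big(\sqrt{nu/m}+nu/m\big).\tag{4}$$

Condition on the history before phase $j$, and suppose its probes are valid. For $z$ in a bin, put $a(x)=\phi(z)^\top V^+\phi(x)$. The design gives
$$|a|\le n,\qquad \mathbb E_\pi a^2\le n,\qquad \mathbb E_\pi[a\phi]=\phi(z).$$
By Cauchy–Schwarz,
$$|\mathbb E\hat f(z)-f(z)|\le\frac{\varepsilon_j}4+\sqrt n\,\frac{\varepsilon_j}{4\sqrt n}=\frac{\varepsilon_j}2.$$
For large $C_0$, (4) and a union bound give $\max_{A_j}|\hat f-f|\le\varepsilon_j$ with probability at least $1-T^{-2}$.

While all phases succeed, the best grid point survives. Every point of $A_{j+1}$ then satisfies $\Delta\le4\varepsilon_j+1/T$. For $j<J$ this is at most $9\varepsilon_{j+1}$, so the next probes are valid. The induction starts because $\Delta\le2$.

Given that all earlier phases succeeded, a bin contributes expected regret at most
$$m(9\varepsilon_j+p)\le C2^jn(1+p/\varepsilon_j)\log T.$$
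The final rounds contribute at most $CT2^{-J}$. Failures contribute at most $2T\cdot JT^{-2}\le2$. ∎

### A.2 Proof of Lemma 2

Part (a) follows from Taylor's bound, since the number of monomials is constant.

The kernel has integral one, and all its moments of positive order vanish. Taylor's bound therefore gives
$$\|f-\kappa_R*f\|_\infty\le CR^{-\alpha}.\tag{5}$$
The function $\kappa_R*f$ is a linear combination of the Fourier features. Let $\theta$ be its coefficient vector. Part (b) requires only $CR^{-\alpha}\le\varepsilon/(4\sqrt{n(R)})$, which holds for the stated $R$.

For (c), $\mathbb E[Y|x]=(\kappa_R*f)(x)$ exactly, so (5) gives validity. For the price, expand $f(x+U/R)$ at $x$. The linear term has mean zero by symmetry, and $U$ has all moments. ∎

### A.3 Proof of Theorem 1

Suppose each phase has load at most $C\varepsilon^{-D'/\alpha}$, where $\varepsilon=\varepsilon_j$. Lemma 1 with $2^J\asymp T^{\alpha/(D'+2\alpha)}$ gives regret $CT^{(D'+\alpha)/(D'+2\alpha)}\log T$. It remains to exhibit suitable values of $D'$.

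**The direct probe.** If $D<2\alpha$, Lemma 2(b) with a single bin gives $D'=2\alpha D/(2\alpha-D)$.

**The signed probe.** If $\alpha\le2$, take $R=C\varepsilon^{-1/\alpha}$. The price is at most $C\varepsilon$, so $D'=D=D^*$. From now on assume $\alpha>2$.

Let $h\asymp\varepsilon^{1/\alpha}$, $\mu\in[0,1]$ and $r\asymp h^\mu$, with $h\le r\le1$. Suppose all points of a bin satisfy
$$|\partial^sf(x)|\le Cr^{\alpha-|s|}\qquad(2\le|s|\le l).\tag{6}$$
For $R\ge C/h$, the price is at most $Cr^{\alpha-2}R^{-2}$. Put $\beta=\alpha-(\alpha-2)\mu\ge2$. The load is at most $CR^D(1+h^{-\beta}R^{-2})$. The better of $R=Ch^{-1}$ and $R=Ch^{-\beta/2}$ gives load at most
$$Ch^{-\min\{D+\beta-2,\ \beta D/2\}}=Ch^{-D-\gamma(1-\mu)}.\tag{7}$$
For $\mu=0$, condition (6) holds everywhere. This gives $D'=D+\gamma$.

**The combined probe.** Put $D_2=(D+\gamma d)/(1+\gamma)$ and suppose $D_2<D+\gamma$. Then $\mu=D_2-d+1$ lies in $(0,1]$, and $D+\gamma(1-\mu)=D_2$.

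We use the following consequence of the tube-volume bound of Wongkew (1993). There is $C_1=C_1(d,l)\ge1$ such that, when a cube is divided into $\lambda^d$ congruent closed subcubes, the zero set of a nonzero polynomial of degree at most $l$ meets at most $C_1\lambda^{d-1}$ of them. Applying such bounds to Taylor polynomials is an idea of Yomdin (1984).

Fix an integer $\lambda>C_1$, and let constants depend on it. For a polynomial $P$, order the minima of $|P|$ over the subcubes. The $(\lfloor C_1\lambda^{d-1}\rfloor+1)$-st smallest is continuous in $P$ and positive when $P\ne0$. Compactness of the unit sphere of polynomials gives:

$(*)$ If $|P|\le\tau$ at some point in each of more than $C_1\lambda^{d-1}$ subcubes, then $|P|\le C\tau$ on the whole cube.

Take $h$ and $r$ to be powers of $1/\lambda$, with $h$ small enough for Lemma 2(a). Call a $\lambda$-adic cube of side $\rho\in(h,r]$ *crowded* if more than $C_1\lambda^{d-1}$ of its children meet $A_j$. The learner can check this from $A_j$.

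Let $x$ lie in a crowded cube, and let $P$ be the Taylor polynomial of $\Delta$ at $x$. At the points of $A_j$ in that cube, $|P|\le9\varepsilon+C\rho^\alpha\le C\rho^\alpha$. By $(*)$, a bound of this order holds on the whole cube. Equivalence of norms on polynomials gives $|\partial^sf(x)|\le C\rho^{\alpha-|s|}$ for $2\le|s|\le l$, which implies (6). Put all points of $A_j$ that lie in a crowded cube into one signed bin. By (7), its load is at most $Ch^{-D_2}$.

The remaining points lie in no crowded cube. Counting children from scale $r$ down to scale $h$, they occupy at most
$$r^{-d}(C_1\lambda^{d-1})^{\log_\lambda(r/h)}\le Ch^{-(d-1+\mu)-\log_\lambda C_1}$$
cubes of side $h$. Use one polynomial bin for each. We obtain $D'=D_2+\log_\lambda C_1$, and $\lambda$ may be arbitrarily large. ∎

### A.4 A Testing Lemma

**Lemma 3.** Let $f_0\in\mathcal F$ and $\Delta_0=\max f_0-f_0$. Let $g_z$ be functions indexed by a random $z$, with $f_0+g_z\in\mathcal F$ and $\max(f_0+g_z)\ge\max f_0+\varepsilon$. Suppose
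$$\mathbb E_zg_z(x)^2\le v\,(1+\Delta_0(x)/\varepsilon)\quad\text{for all }x,\qquad v\le\tfrac1{100}\min\{\varepsilon^2,1/T\}.$$
Then $\mathcal R_T\ge\varepsilon T/4$. If $f_0=0$, then also $\mathcal S_T\ge\varepsilon/4$.

*Proof.* Fix a strategy, with laws $P_0$ under $f_0$ and $P_z$ under $f_0+g_z$. We may assume its regret under $f_0$ is at most $\varepsilon T$. Then
$$\mathbb E_z\mathbb E_{P_0}\sum_tg_z(x_t)^2\le2vT.$$
The divergence $\mathrm{KL}(P_0\|P_z)$ equals $\frac12\mathbb E_{P_0}\sum_tg_z(x_t)^2$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\sqrt{vT/2}<0.08$.

Let $F_z$ be the fraction of rounds with $g_z(x_t)>\varepsilon/2$. Markov's inequality gives $\mathbb E_z\mathbb E_{P_0}F_z\le8v/\varepsilon^2\le0.08$. Hence $\mathbb E_z\mathbb E_{P_z}F_z\le0.16$. Every other round has regret at least $\varepsilon/2$ under $f_0+g_z$, which proves the first claim.

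If $f_0=0$, the displayed bound holds for every strategy. Repeat the argument with $F_z=\mathbf 1\{g_z(\hat x)>\varepsilon/2\}$. ∎

### A.5 Proof of Proposition 1

Take $R=CT^{1/(D+2\alpha)}$ and put $k_R(u)=\sum_{k\in\Lambda}\hat\kappa(k/R)e^{2\pi ik\cdot u}$. This function is real, with $\|k_R\|_\infty\le n(R)$ and $\|k_R\|_2^2\le n(R)$.

Query uniform points $x_t$ and observe $y_t$. The estimate $T^{-1}\sum_ty_tk_R(z-x_t)$ has mean $(\kappa_R*f)(z)$. By (4) and (5), its error on $\mathcal G$ is $\tilde O(R^{-\alpha})$ with probability at least $1-1/T$. Output its maximizer on $\mathcal G$.

For the lower bound, let $P$ be the average of $e^{2\pi ik\cdot x}$ over $k\in\Lambda\cap[-R,R]^d$. Then $P(0)=\|P\|_\infty=1$ and $\|P\|_2^2=1/n(R)$. With $\varepsilon=cR^{-\alpha}$ and $z$ uniform, (3) places $g_z=\varepsilon P(\cdot-z)$ in $\Sigma_\Lambda$. Apply Lemma 3 with $f_0=0$ and $v=\varepsilon^2/n(R)$. ∎

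### A.6 Proof of Theorem 2

Fix $D'\in[D,d]$ and set $\mu=(D'-d+1)_+$. For an integer $j$, put
$$R=2^j,\qquad M=2^{\lfloor\mu j\rfloor},\qquad H=\{z\in(\mathbb R/\mathbb Z)^d:Mz_d\in\mathbb Z\}.$$
Let $z$ be uniform on $H$, and let $t(x)$ be the distance from $x_d$ to $M^{-1}\mathbb Z$. Set $e=\max\{2-D,\ (2-D)D'/D\}$.

**Lemma 4.** Suppose $D'(2\alpha-D)\le2\alpha D$. There are a set $\Lambda$ of dimension $D$ and a constant $C_2$ with the following property. For every large $j$ there is a function $G$ with $G(0)=1$ such that $\varepsilon G\in\frac12\Sigma_\Lambda$ for $\varepsilon=j^{-C_2}R^{-\alpha}$, and
$$\mathbb E_zG(x-z)^2\le j^C\big(R^{-D'}+\min\{R^{-D},\,R^et(x)^2\}\big)\quad\text{for all }x.\tag{8}$$

*Proof.* **Step 1: sparse approximations of a peak.** Let $Q$ consist of the $k\in\mathbb Z^d$ with $|k_d|<M/2$ and $|k_i|\le R^{(D'-\mu)/(d-1)}$ for $i<d$. Then $Q=-Q\subset[-R,R]^d$ and $m:=|Q|\asymp R^{D'}$.

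Put $R_i=2^iR$ and $n_i=\lceil R_i^D/j^2\rceil$. Let $I$ be the first index with $n_I\ge m$. For large $j$,
$$n_i\le2R_i^D/j^2,\qquad 1\le I\le Cj,\qquad R_I^D\le Cj^2R^{D'}.\tag{9}$$
Let $K_I$ be the average of $\cos(2\pi k\cdot x)$ over $Q$, so that $\|K_I\|_2^2=1/m$. For $0\le i<I$, let $K_i$ be the same average over $n_i$ independent uniform draws from $Q$. Always $K_i(0)=1$ and $|K_i|\le1$. We claim the draws can be fixed so that
$$\|K_i\|_2^2\le8/n_i,\qquad\|K_i-K_I\|_\infty\le C\sqrt{j/n_i}\qquad(i<I).\tag{10}$$

Indeed, $\mathbb E\|K_i\|_2^2\le1/m+1/n_i\le2/n_i$, so the first bound has probability at least $3/4$. Hoeffding's inequality gives the second, with probability at least $3/4$, on a grid of mesh $1/(Rm)$, which has $2^{O(j)}$ points. It extends to all points because both functions are $CR$-Lipschitz.

**Step 2: the function and its spectrum.** With $c_i(x)=\cos(2\pi R_ix_d)$, define
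$$G=K_0c_0+\sum_{i=1}^I(K_i-K_{i-1})c_i.\tag{11}$$
Then $G(0)=1$. Term $i$ has at most $Cn_i$ frequencies, all with sup-norm in $[R_i/2,2R_i]$. By (9), for every $\rho$, the function $G$ has at most $C\rho^D/j^2$ frequencies of norm at most $\rho$.

Let $\Lambda$ be the union of these spectra over all large $j$, the frequencies $(0,\dots,0,\pm2^k)$ for $k\ge0$, and any set of dimension $D$. Since $\sum j^{-2}<\infty$, the set $\Lambda$ has dimension $D$.

**Step 3: smoothness.** Multiply the sup-norm of term $i$ in (11) by $R_i^\alpha$ and sum over $i$. By (10), the result is at most
$$R^\alpha+Cj^{3/2}\sum_{i=1}^IR_i^{\alpha-D/2}.$$
If $\alpha\le D/2$, each summand is at most one. Otherwise, by (9) and the hypothesis, each is at most
$$j^CR^{D'(\alpha-D/2)/D}\le j^CR^\alpha.$$
The total is therefore at most $j^CR^\alpha$. By (3) and convexity, $\varepsilon G\in\frac12\Sigma_\Lambda$ when $C_2$ is large.

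**Step 4: the information bound.** Summation by parts gives
$$G=K_Ic_I+\sum_{i<I}K_i(c_i-c_{i+1}).$$
Since $M$ divides $R_i$, each $c_i$ is invariant under shifts by $H$, and
$$|c_i-c_{i+1}|(x)\le\min\{2,\,2\pi R_it(x)\}.$$
Distinct frequencies of $Q$ are orthogonal on every coset of $H$, because their last coordinates differ by less than $M$. Thus $\mathbb E_zK_i(x-z)^2=\|K_i\|_2^2$ for every $x$. Minkowski's inequality yields
$$\big(\mathbb E_zG(x-z)^2\big)^{1/2}\le m^{-1/2}+Cj\sum_{i<I}R_i^{-D/2}\min\{1,R_it(x)\}.$$
Finally, $R_i^{-D}\le R^{-D}$, and (9) gives $R_i^{2-D}\le j^CR^e$. This proves (8). ∎

**Completion of the proof.** If $\alpha\le2$, then $D^*=D$ and Proposition 1 suffices. Otherwise apply Lemma 4 with $D'=D^*$. The third term of (2) guarantees its hypothesis.

The first two terms of (2) give
$$D'\le D+\gamma\min\{1,d-D'\}=D+\gamma(1-\mu).$$
With $\beta=\alpha-(\alpha-2)\mu$, this says $D'\le\min\{D+\beta-2,\ \beta D/2\}$. Equivalently, $e+D'\le\beta$.

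Take
$$f_0(x)=-cM^{-\alpha}\sin^2(\pi Mx_d),\qquad g_z=\varepsilon G(\cdot-z).$$
For small $c$, (3) gives $f_0\in\frac12\Sigma_\Lambda$, so $f_0+g_z\in\Sigma_\Lambda$. We have $\max f_0=0$ and $(f_0+g_z)(z)=\varepsilon$. Moreover,
$$\Delta_0(x)/\varepsilon\ge cR^\alpha M^{2-\alpha}t(x)^2\ge cR^\beta t(x)^2.$$
By (8), the moment condition of Lemma 3 holds with $v=j^C\varepsilon^2R^{-D'}$.

For large $T$, take the first admissible $j$ with $v\le1/(100T)$. Then $R=\tilde\Theta(T^{1/(D'+2\alpha)})$ and $v\le\varepsilon^2/100$. Lemma 3 gives $\mathcal R_T\ge\varepsilon T/4=\tilde\Omega(T^{b^*})$. ∎

### A.7 Proof of Theorem 3

We may assume $N\le T^2$, since $\mathcal R_T\le2T$. Put $\eta=T^{-1/2}$.

**Step 1: a sampling measure.** Take an $N$-query strategy with worst-case simple regret at most $2\eta$, and run it on $0\in\mathcal F$. Let $\nu$ be the equal mixture of the law of a uniformly chosen query and the law of the output. Write $\|\cdot\|$ for the norm of $L^2(\nu)$.

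Suppose $g\in\mathcal F$ and $\|g\|\le\delta:=1/(10\sqrt N)$. The divergence between the runs on $0$ and on $g$ is at most $N\delta^2=0.01$. Their total variation distance is therefore below $0.08$. In the run on $0$,
$$\mathbb P\{g(\hat x)>\eta\}\le2\delta^2/\eta^2\le0.02.$$
So $g(\hat x)\le\eta$ with probability at least $0.9$ in the run on $g$. This gives $0.9(\max g-\eta)\le2\eta$. The same holds for $-g$, and hence $\|g\|_\infty\le4\eta$.

If $\|g\|>\delta$, apply this to $\delta g/\|g\|\in\mathcal F$. In both cases,
$$\|g\|_\infty\le4\eta+A\|g\|,\qquad A=40\sqrt{N/T}.$$
Now replace $\nu$ by its image under rounding to $\mathcal G$. This changes $\|g\|$ by at most $1/T$, and $A/T\le40\eta$. With $\zeta=44\eta$, we obtain
$$\|g\|_\infty\le\zeta+A\|g\|\qquad(g\in\mathcal F).\tag{12}$$
All spaces below are finite-dimensional.

**Step 2: linear recovery.** For $x\in\mathcal G$, the minimax theorem and (12) give
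$$\min_{\|w\|\le A}\ \sup_{g\in\mathcal F}\,[g(x)-\langle w,g\rangle]=\sup_{g\in\mathcal F}\,[g(x)-A\|g\|]\le\zeta.$$
By symmetry of $\mathcal F$, there is $w_x\in L^2(\nu)$ with
$$\|w_x\|\le A,\qquad|g(x)-\langle w_x,g\rangle|\le\zeta\quad(g\in\mathcal F).\tag{13}$$

**Step 3: a subspace that approximates in $L^2(\nu)$.** The operator $(Wh)(x)=\langle w_x,h\rangle$ on $L^2(\nu)$ has squared Hilbert–Schmidt norm $\int\|w_x\|^2d\nu\le A^2$. Splitting its singular values at $1/2$ gives $W=W_1+W_2$, with $\operatorname{rank}W_1\le4A^2$ and $\|W_2\|_{\rm op}\le1/2$.

By (13), $\|f-Wf\|\le\zeta$. Hence $f=v+\rho$ in $L^2(\nu)$, where
$$v=(\mathrm{Id}-W_2)^{-1}W_1f,\qquad\rho=(\mathrm{Id}-W_2)^{-1}(f-Wf),\qquad\|\rho\|\le2\zeta.$$
The vector $v$ lies in a subspace $E$ of dimension at most $4A^2$ that does not depend on $f$.

**Step 4: random features for the remainder.** Put $k=\lceil8A^2\log(4|\mathcal G|T)\rceil$. The learner draws $\Gamma:L^2(\nu)\to\mathbb R^k$ with independent $N(0,1/k)$ entries in an orthonormal basis.

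For $0<s<1$, we have $\mathbb P(|\chi_k^2/k-1|>s)\le2e^{-ks^2/8}$ (Wainwright, 2019, Example 2.11). Apply this with $s=1/A$, polarization, and a union bound. With probability at least $1-1/T$,
$$|\langle\Gamma w_x,\Gamma\rho\rangle-\langle w_x,\rho\rangle|\le\|w_x\|\|\rho\|/A\le2\zeta\qquad(x\in\mathcal G).$$

Use the features $\phi(x)=(\Pi_Ew_x,\Gamma w_x)$, where $\Pi_E$ is the orthogonal projection onto $E$. They do not depend on $f$, and their dimension is $n\le C(N/T)\log T$. On the event above, $\theta=(v,\Gamma\rho)$ satisfies $|f-\langle\theta,\phi\rangle|\le3\zeta$ on $\mathcal G$. The direct probe is then $\varepsilon$-valid for all $\varepsilon\ge12\zeta\sqrt n$.

Run Algorithm 1 with one bin and the largest $J\ge0$ such that $2^{-J}\ge12\zeta\sqrt n$. Take $J=0$ if there is none. Lemma 1, plus at most $2$ for the failure event, bounds the regret by
$$C\frac{\sqrt n\log T}\zeta+CT\zeta\sqrt n+2\le C\sqrt N(\log T)^{3/2}.\qquad∎$$

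### A.8 Proof of Theorem 4

**Necessity.** The lower bound on $b$ follows from $\mathcal R_T\ge T\mathcal S_T$. Explore-then-commit with $N\asymp T^{1/(1+a)}$ gives the first upper bound. Theorem 3 with $N=\tilde\Theta(T^{1/(2a)})$ gives the second.

**Pairs with $b<1/(1+a)$.** Write $a=1/(p+2)$ and $b=(q+1)/(q+2)$. The region becomes
$$p\le q\le\min\{p+1,\ 2p/(2-p)_+\}.$$
For $\alpha\ge2$, take $D=p\alpha$ and $d\ge D+\gamma+1$. The middle term of (2) is then at least the first, and
$$D^*/\alpha=\min\{p+1-2/\alpha,\ p\alpha/2,\ 2p/(2-p)_+\}.$$
This is continuous in $\alpha$ and equals $p$ at $\alpha=2$. It is eventually at least any admissible $q<p+1$, so it takes that value. Proposition 1 and Theorems 1 and 2 give the required rates.

**Pairs with $b=1/(1+a)$.** Here $q=p+1$, which is admissible exactly when $p\ge1$. Apply Lemma 4 with $\alpha=1$, $D=p$, $D'=p+1$ and $d\ge p+2$. Its hypothesis $(p+1)(2-p)\le2p$ holds, and $H=\{z:z_d=0\}$.

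Let $x^\circ$ be $x$ with its last coordinate set to zero. On $[0,1]^{d+1}$, define
$$(\Psi f)(x,u)=\tfrac12[(1-u)f(x^\circ)+uf(x)],\qquad\mathcal F=\{\Psi f+su/2:f\in\Sigma_\Lambda,\ |s|\le1\}.$$
This class is a ball.

The slice $u=1$ is $(f+s)/2\in\Sigma_\Lambda$, which Proposition 1 estimates to accuracy $\tilde O(T^{-a})$. Queries at $(0,0)$ and $(0,1)$ estimate $s$ to accuracy $\tilde O(T^{-1/2})$. These two estimates determine the reward on the grid, so $\mathcal S_T=\tilde O(T^{-a})$.

For the matching lower bound, apply $\Psi$ to the functions $g_z$ of Section A.5. Their maxima are at least $\varepsilon/2$, and their mean squares over $z$ are at most $\varepsilon^2/(4n(R))$. Lemma 3 gives $\mathcal S_T=\Omega(T^{-a})$.

Finally, take $f_0=-u/2$ and $g_z=\Psi(\varepsilon G(\cdot-z))$, with $\varepsilon$ and $G$ from Lemma 4. Then $(f_0+g_z)(z,0)=\varepsilon/2$. Convexity of the square and (8) give
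$$\mathbb E_zg_z(x,u)^2\le j^C\varepsilon^2(R^{-p-1}+uR^{-p})\le j^C\varepsilon^2R^{-p-1}(1+u/\varepsilon).$$
Apply Lemma 3 with height $\varepsilon/2$, choosing $j$ as in Section A.6. This yields
$$\mathcal R_T=\tilde\Omega(T^{(p+2)/(p+3)})=\tilde\Omega(T^{1/(1+a)}).$$
Explore-then-commit matches this bound. ∎
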